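\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tw}{\widetilde w}
\newcommand{\tH}{\widetilde H}
\newcommand{\Ho}{H_\circ}

\title{Optimal Noise Adaptation of Iteratively Reweighted Least Squares for Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global convergence theory for Iteratively Reweighted Least Squares (IRLS) in robust subspace recovery assumes that the inliers are exact. This paper lets every point lie at its own unknown distance from a linear or affine subspace of codimension $m\ge3$. The signals and the distances are deterministic. The noise directions are random, except on a set chosen by an adversary. Under a spectral dominance condition, we prove that IRLS with a new dynamic smoothing rule needs no initial guess and converges linearly to essentially the accuracy of an oracle that is told every distance. The only information lost comes from a few points of high leverage. When all leverages are small and the signal is strong, the variance of IRLS under Gaussian noise is asymptotically $m/(m-2)$ times that of the known-variance estimator. We prove that no estimator has a better worst-case factor, and that no finite factor is possible in codimension one or two.
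\end{abstract}

\section{Introduction}

Robust subspace recovery (RSR) asks for a low-dimensional subspace that fits the reliable part of a dataset; see \citet{LM18b} for a survey. A leading practical method is the Fast Median Subspace (FMS) algorithm of \citet{LM18a}, which repeatedly applies Principal Component Analysis (PCA) with weights computed from the current residuals. \citet{LLMZ25} proved that FMS with dynamic smoothing converges globally when the inliers lie exactly on a linear subspace. They left open both the analysis of noise and global convergence for affine subspaces.

Noise changes the nature of the question. Real datasets rarely split into exact inliers and useless outliers. Their points lie at a wide range of distances from the subspace, and all of them may carry information. An oracle that knew these distances would weight each point by its inverse squared distance. Its error can be far smaller than the noise on any single point. It may come from averaging many mediocre points, from a few excellent ones, or from different points in different directions.

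The weights of IRLS are meant to imitate such an oracle, but each is estimated from a single residual and depends on the noise in every other point. We ask how much accuracy this costs. The answer is governed by the codimension $m$. For $m\ge3$, a suitable form of IRLS loses very little, and in the regime of small leverages and strong signal it loses the least that any method can.

\subsection{Contributions}

\begin{enumerate}
\item We introduce a variant of FMS in which the smoothing of each point includes an estimate of the variance of its own fitted value. An iteration costs one weighted PCA and $O(nDd)$ further operations.
\item Theorem~\ref{thm:main} proves linear convergence, with no initial guess, to the accuracy of the oracle in every direction of the subspace. It holds for linear and affine subspaces and needs no model for the signals, no moments for the noise, and no separation between inliers and outliers. When $d\log T\le m$ for a run of $T$ iterations and no directions are adversarial, the loss is an absolute constant, and the oracle is weakened on only $O(d)$ points.
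\item Theorem~\ref{thm:exp} gives a nonasymptotic expansion: to leading order, the error matrix of IRLS is $m/(m-2)$ times the error matrix of the oracle.
\item Theorem~\ref{thm:sharp} shows that the minimax price of unknown noise variances is exactly $m/(m-2)$ for $m\ge3$, that IRLS attains it, and that it is infinite for $m\le2$.
\end{enumerate}

The mechanism is as follows. An error in the current subspace distorts the weights and so biases the next fit. Averaged over the noise directions, this bias is at most $2/m$ times the current error. The main work is to justify the averaging even though the same data are reused at each step and the weights range over arbitrarily many scales.

\subsection{Paper Organization}

Section~\ref{sec:setup} gives the model and reviews earlier work. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the results and proves the main theorem from six lemmas. The remaining proofs are in Section~\ref{sec:proofs}.

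\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The letters $C,c$ and the symbols $O(\cdot)$, $\gtrsim$ involve absolute constants. For positive semidefinite matrices, $A\asymp B$ means $cB\preceq A\preceq CB$. We write $a=(1\pm\eta)b$ for $|a-b|\le\eta b$. Inequalities between weight vectors are entrywise.

\section{Problem Setup and Related Work}\label{sec:setup}

\subsection{Problem Formulation and Background}

To treat linear and affine subspaces together, we declare the first $p\in\{0,1\}$ coordinates of $\R^D$ to be exact. Let $\mathcal E$ be the subspace on which they vanish. We consider $d$-dimensional linear subspaces $L$ with $L+\mathcal E=\R^D$, and put $m=D-d$. The fitted value $\hat x$ of a point $x$ is the point of $L\cap(x+\mathcal E)$ nearest to $x$, and $\dist(x,L)=\|x-\hat x\|$. For $p=0$ this is orthogonal projection. For $p=1$ and data with first coordinate $1$, it is orthogonal projection onto an affine subspace of dimension $d-1$ in $\R^{D-1}$.

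Let $L_\star$ be the underlying subspace. Linear bijections that preserve the exact coordinates and are isometric on $\mathcal E$ preserve distances and commute with our algorithm. We may therefore take $L_\star=\R^d\times\{0\}$ and write
\[
x_i=(z_i,\,r_iv_i),\qquad z_i\in\R^d,\quad r_i\ge0,\quad v_i\in S^{m-1},\qquad i=1,\dots,n .
\]
We call $z_i$ the signal, $r_i=\dist(x_i,L_\star)$ the noise level, and $v_i$ the noise direction. The algorithm receives crude bounds $s_i>0$ with $s_i\ge r_i$. In the linear case we take $s_i=\|x_i\|$, which does not depend on $v_i$. In the affine case we take a common bound $s$.

The oracle knows the $z_i$ and $r_i$. When all $r_i>0$, it uses the weights $w_i^\circ=r_i^{-2}$ and returns the graph $\{(z,\Delta_\circ z)\}$ of the generalized least squares fit
\[
\Delta_\circ=\Big(\sum_i r_i^{-1}v_iz_i^\top\Big)\Ho^{-1},\qquad \Ho=\sum_i r_i^{-2}z_iz_i^\top .
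\]
If the $v_i$ are independent and uniform, then
\begin{equation}\label{eq:oracle}
\E\|\Delta_\circ u\|^2=u^\top \Ho^{-1}u,\qquad \E\|\Delta_\circ \Ho^{1/2}\|^2\ge\max(1,d/m).
\end{equation}
The second relation holds because $\E\|\Delta_\circ \Ho^{1/2}\|_F^2=d$ and the rank is at most $\min(d,m)$. These are our benchmarks.

\subsection{Review of Related Work}

\subsubsection{Robust Subspace Recovery}

The noiseless problem is well developed. \citet{HM13} identified a computational threshold at inlier fraction $d/D$, and Tyler's M-estimator reaches it \citep{LZ26}. The closest work to ours is \citet{LLMZ25}, which gives global linear convergence of FMS for linear subspaces and local convergence for affine ones. Stability under noise was proved for a convex relaxation by \citet{LMTZ15}, for gradient descent by \citet{MZL19}, and for the subspace-constrained Tyler's estimator by \citet{LZ24}. These results bound the error in terms of the inlier noise level. They do not compare it with \eqref{eq:oracle}.

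\subsubsection{Estimation with Unequal Variances}

\citet{HYFB23} found the asymptotically optimal weights for PCA when the data come in finitely many groups of equal variance. \citet{HGBF21} estimate the variances and the subspace jointly by maximum likelihood. \citet{DFHT22} obtain optimal rates when every signal is observed at least twice. We have one observation per signal and a separate unknown noise level for each.

For a common mean, \citet{CDKL14} reach the known-variance rate, with the best point omitted, in dimension $\Omega(\log n)$. \citet{CV24} do so up to logarithms from dimension two onward. Regression with a scalar response, which corresponds to codimension one, is studied by \citet{CS26}.

The factor $m/(m-2)$ and the need for three degrees of freedom have a classical ancestor. They occur in the fixed-dimensional asymptotics of \citet{NS48} for a common mean with $m$ replicates per variance; see also \citet{CS93} for iterated weighted regression. What is new here is a finite-sample theory for the nonconvex subspace problem that is uniform over noise profiles, together with a convergent algorithm and a matching lower bound.

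\subsubsection{Smoothing and Leverage}

Dynamic smoothing for IRLS goes back to \citet{DDFG10}. Weights built from an inverse weighted covariance appear in Tyler's estimator \citep{Tyler87}, and our weights resemble those of its subspace-constrained version \citep{YZL24}. Lemma~\ref{lem:cap} adapts the observation of \citet{CLMMPS15} that all leverages can be made small by reweighting few rows.

\section{FMS with Variance-Based Smoothing}\label{sec:alg}

FMS uses weights close to $1/r_i$, which are not statistically efficient. For $d=1$ and $|z_i|=1$, regression with these weights has variance $n/(\sum_i r_i^{-1})^2$, while the oracle has variance $1/\sum_i r_i^{-2}$. If $\sqrt n$ points are $\sqrt n$ times closer to $L_\star$ than the rest, the ratio is of order $\sqrt n$. We therefore use inverse squared residuals. Throughout, $\beta=3/4$.

\medskip
\noindent\textbf{Algorithm 1 (FMS-VS).}\\
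\textbf{Input:} points $x_i$, bounds $s_i$, dimension $d$, leverage parameter $\tau\in(0,1)$, horizon $T$.\\
\textbf{Output:} $L^{(T)}$.\\
\textbf{Steps:} Set $w_i^{(0)}=\tw_i^{(0)}=s_i^{-2}$. For $k=0,\dots,T$:
\begin{enumerate}
\item Let $L^{(k)}$ minimize $\sum_iw_i^{(k)}\dist(x_i,L)^2$, and let $\hat x_i$ be the fitted values.
\item $h_i=\hat x_i^\top\big(\sum_j\tw_j^{(k)}\hat x_j\hat x_j^\top\big)^{+}\hat x_i$, where $+$ denotes the pseudoinverse.
\item $w_i^{(k+1)}=1/\big(\dist(x_i,L^{(k)})^2+\beta^{k+1}s_i^2+h_i/\tau\big)$.
\item $\tw_i^{(k+1)}=\min\big(w_i^{(k+1)},\,\tw_i^{(k)}/\beta\big)$.
\end{enumerate}

Step 1 is weighted PCA, with weighted centering when $p=1$. For $p=0$ the first iterate is spherical PCA. The number $h_i$ estimates the squared error of $L^{(k)}$ at $x_i$. Step 3 thus prevents a point from being trusted more than the current fit can justify. Step 4 prevents the growth rate of the weights from drifting upward.

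\section{Theoretical Analysis}\label{sec:theory}

\subsection{Main Result for Linear and Affine Subspaces}

\begin{assumption}\label{as:noise}
The signals $z_i$, the numbers $r_i\le s_i$, and a set $\mathcal O\subseteq\{1,\dots,n\}$ are deterministic. The directions $v_i$, $i\notin\mathcal O$, are independent and uniform on $S^{m-1}$. The directions $v_i$, $i\in\mathcal O$, are arbitrary, may depend on the others, and satisfy $\|\sum_{i\in\mathcal O}v_iv_i^\top\|\le\kappa$.
\end{assumption}

Random signals and noise levels are covered by conditioning. One may always take $\kappa=|\mathcal O|$.

For weights $w\ge0$ let $H(w)=\sum_iw_iz_iz_i^\top$. When $H(w)\succ0$, the \emph{leverages} of $w$ are the numbers $w_iz_i^\top H(w)^{-1}z_i$, and they sum to $d$. For $0<\rho\le1$ put
\[
\bar w_i(\rho)=\frac1{r_i^2+\rho s_i^2},\qquad \nu(\rho)=\frac1m\sum_i r_i^2\,\bar w_i(\rho)\le\frac nm .
\]
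Call $w$ \emph{$\rho$-admissible} if $0\le w\le\bar w(\rho)$, $H(w)\succ0$, and all leverages of $w$ are at most $\tau/4$.

Let $J=\diag(0_p,I_{d-p})$ and $\lambda(H)=1/\|H^{-1/2}JH^{-1/2}\|$. For $p=0$, $\lambda(H)$ is the smallest eigenvalue of $H$. For $p=1$, it is the smallest eigenvalue of the centered weighted scatter matrix of the signals. Below, $C_0$ is a sufficiently large absolute constant.

\begin{assumption}\label{as:gap}
The weights $\bar w(1)$ are $1$-admissible. For each $\rho\in\{1,\beta,\dots,\beta^T\}$, some $\rho$-admissible $w$ satisfies $\lambda(H(w))\ge C_0\big(\nu(\rho)+1/\tau\big)$.
\end{assumption}

This is a spectral dominance of signal over noise, and we discuss it in Section~\ref{sec:discuss}. Define
\[
\Gamma=1+\kappa+\frac{d\log(T/\tau)+\log(1/\delta)}{m}.
\]

\begin{theorem}[Linear convergence to oracle accuracy]\label{thm:main}
Let $m\ge3$, $T\ge\max(3,\log d)$, $0<\delta<1$ and $\tau\Gamma\le1/C_0$. Under Assumptions~\ref{as:noise} and~\ref{as:gap}, the following holds with probability at least $1-\delta$. For each $k\le T$, the iterate $L^{(k)}$ is the graph of a matrix $\Delta_k\in\R^{m\times d}$, and
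\begin{equation}\label{eq:main}
\|\Delta_kH(w)^{1/2}\|^2\le C\Gamma\qquad\text{for every $\beta^k$-admissible }w .
\end{equation}
In particular, for every $w\ge0$ with $w_ir_i^2\le1$ and leverages at most $\tau/4$, and every $u\in L_\star$,
\begin{equation}\label{eq:main2}
\dist(u,L^{(k)})^2\le C\Gamma\Big(1+\beta^k\max_iw_is_i^2\Big)\,u^\top H(w)^{-1}u .
\end{equation}
\end{theorem}

If the oracle weights have leverages at most $\tau/4$, then \eqref{eq:main2} with $w=w^\circ$ compares IRLS directly with \eqref{eq:oracle}. In general, Lemma~\ref{lem:cap} shows that at most $4d/\tau$ of the weights $\bar w(\beta^k)$ must be lowered to make them admissible. If $\kappa=O(1)$ and $d\log T+\log(1/\delta)\le m$, then $\tau$ and $\Gamma$ can be taken to be absolute constants. For larger $d$, \eqref{eq:oracle} shows that the term $d/m$ in \eqref{eq:main} is also present for the oracle.

The lemmas used below are proved in Section~\ref{sec:lemmas}.

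\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants in this proof do not depend on $C_0$, which is chosen last. The first lemma identifies the best admissible weights.

\begin{lemma}[Greatest admissible weights]\label{lem:cap}
For $0<\rho\le1$ there is an entrywise greatest $\rho$-admissible vector $w^*(\rho)$. It satisfies $w^*(\rho)\ge\bar w(1)$ and $w^*(\rho)\ge\beta w^*(\beta\rho)$. It differs from $\bar w(\rho)$ in at most $4d/\tau$ entries.
\end{lemma}

The next two lemmas describe one iteration deterministically. For positive weights $w$ write
\[
H=H(w),\quad G=\sum_iw_ir_iv_iz_i^\top,\quad N=\sum_iw_ir_i^2v_iv_i^\top,\quad \mu=\frac{\|N\|+1/\tau}{\lambda(H)} .
\]

\begin{lemma}[Weighted PCA is close to regression]\label{lem:pca}
If $\mu\le c$, every minimizer $L$ of $\sum_iw_i\dist(x_i,L)^2$ is the graph of a matrix $\Delta$. With $\xi=\|\Delta H^{1/2}\|$, we have $\|\Delta H^{1/2}-GH^{-1/2}\|\le2\mu\xi$.
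\end{lemma}

\begin{lemma}[Form of the new weights]\label{lem:form}
In the setting of Lemma~\ref{lem:pca}, suppose $\tau\xi^2\le1$ and $w/2\le\tw\le w$. Let $\tH=H(\tw)$, and compute $h_i$ from $L$ and $\tw$ as in Step 2. Then $\dist(x_i,L)^2+h_i/\tau=q(z_i,r_iv_i)$ for a quadratic form
\begin{equation}\label{eq:q}
q(z,e)=e^\top Me-2e^\top Bz+\tau^{-1}z^\top Qz
\end{equation}
with $\|M-I\|\le C\mu$, $\|(B-\Delta)H^{1/2}\|\le C\mu\xi$ and $\|\tH^{1/2}Q\tH^{1/2}-I\|\le C(\mu+\tau\xi^2)$. Consequently,
\begin{equation}\label{eq:qapprox}
q(z,e)=\big(1\pm C(\mu+\sqrt\tau\,\xi)\big)\big(\|e\|^2+\tau^{-1}z^\top\tH^{-1}z\big)\quad\text{for all }z,e .
\end{equation}
\end{lemma}

Given $\rho>0$ and a nonnegative form $q$ as in \eqref{eq:q}, define
\[
w_i(q;v)=\frac1{\rho s_i^2+q(z_i,r_iv)},\qquad G(q)=\sum_{i\notin\mathcal O}w_i(q;v_i)\,r_iv_iz_i^\top .
\]
Let $\bar G(q)$ be the expectation of $G(q)$ with $q$ held fixed. The fourth lemma computes the bias that the weights inherit from the current error.

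\begin{lemma}[The feedback factor $2/m$]\label{lem:bias}
Suppose $w_i(q;v)=(1\pm\eta)\omega_i$ for all $i$ and all unit $v$, where $\eta\le1$ and $\omega_ir_i^2\le1$. Then
\[
\Big\|\Big(\bar G(q)-\frac2mB\sum_{i\notin\mathcal O}\omega_i^2r_i^2z_iz_i^\top\Big)H(\omega)^{-1/2}\Big\|\le C\eta\,\|BH(\omega)^{1/2}\| .
\]
In particular, $\|\bar G(q)H(\omega)^{-1/2}\|\le(2/m+C\eta)\|BH(\omega)^{1/2}\|$.
\end{lemma}

The form $q$ produced by the algorithm depends on the data. The last two lemmas control $G(q)-\bar G(q)$ for all forms that can occur.

\begin{lemma}[Uniform fluctuations]\label{lem:fluct}
Let $v_i$ be independent and uniform on $S^{m-1}$. Fix numbers $|a_i|\le1$, vectors $b_i,y_i\in\R^d$ with $\|b_i\|\le1$ and $\sum_iy_iy_i^\top\preceq I$, and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$. Put $\zeta_i=(b_i,a_iv_i)$ and $F(X)=\sum_i\varphi_i(\zeta_i^\top X\zeta_i)v_iy_i^\top$ for symmetric $X\in\R^{D\times D}$. For $\gamma,t>0$, each of the following holds with probability at least $1-e^{-t}$:
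\begin{gather*}
\sup_{\|X\|\le\gamma}\|F(X)-\E F(X)\|\le C\gamma\sqrt{\tfrac{D+t}m},\\
\Big\|\sum_ia_iv_iy_i^\top\Big\|\le C\sqrt{\tfrac{D+t}m},\qquad
\Big\|\sum_ia_i^2v_iv_i^\top\Big\|\le\frac Cm\Big(m+t+\sum_ia_i^2\Big).
\end{gather*}
\end{lemma}

\begin{lemma}[Few covariance shapes]\label{lem:shapes}
For each $k<T$ there is a deterministic family $\mathcal A_k$ of positive definite matrices with $\log|\mathcal A_k|\le Cd\log(T/\tau)$ and the following property. If $w^*(\beta^k)/2\le\tw\le2\bar w(\beta^k)$, then $H(\tw)\asymp A$ for some $A\in\mathcal A_k$.
\end{lemma}

\noindent\textbf{A good event.}
Let $K\ge2$ be an absolute constant such that $2A/K\preceq H(\tw)\preceq KA/2$ in Lemma~\ref{lem:shapes}. Fix $k<T$ and $A\in\mathcal A_k$, and take $\rho=\beta^{k+1}$. Let $q_A(z,e)=\|e\|^2+\tau^{-1}z^\top A^{-1}z$. The weights $\omega_i^A=w_i(q_A;v)$ do not depend on $v$. Put $H_A=H(\omega^A)$ and
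\[
a_i=(\omega_i^A)^{1/2}r_i,\qquad b_i=(\omega_i^A)^{1/2}(\tau A)^{-1/2}z_i,\qquad y_i=(\omega_i^A)^{1/2}H_A^{-1/2}z_i .
\]
Then $\|\zeta_i\|\le1$. Suppose $q_A/K\le q\le Kq_A$, and let $I+X$ be the matrix of $q$ in the coordinates $((\tau A)^{-1/2}z,e)$. Then $\|X\|\le K$ and $\omega_i^A/w_i(q;v_i)=1+\zeta_i^\top X\zeta_i\ge1/K$. Hence, with sums over $i\notin\mathcal O$,
\[
G(q)H_A^{-1/2}=\sum_ia_iv_iy_i^\top+K^2F(X),\qquad \varphi_i(u)=\frac{a_i}{K^2}\Big(\frac1{\max(1+u,1/K)}-1\Big).
\]
Apply Lemma~\ref{lem:fluct} with $t=Cd\log(T/\tau)+\log(1/\delta)$ and take a union bound. With probability at least $1-\delta$,
\begin{align}
\|(G(q)-\bar G(q))H_A^{-1/2}\|&\le C\sqrt\Gamma&&\text{for all such }k,A,q,\label{eq:E1}\\
\Big\|\sum_{i\notin\mathcal O}w_i^{(0)}r_iv_iz_i^\top H(w^{(0)})^{-1/2}\Big\|&\le C\sqrt\Gamma,\label{eq:E2}\\
\Big\|\sum_{i=1}^n\bar w_i(\beta^k)r_i^2v_iv_i^\top\Big\|&\le C(\nu(\beta^k)+\Gamma)&&\text{for all }k\le T.\label{eq:E3}
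\end{align}
We work on this event. For the adversarial points, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:adv}
\Big\|\sum_{i\in\mathcal O}w_ir_iv_iz_i^\top H(w)^{-1/2}\Big\|\le\sqrt{2\kappa}\qquad\text{whenever all }w_ir_i^2\le2 .
\end{equation}

\noindent\textbf{The induction.}
A subscript $k$ refers to the weights $w^{(k)}$ and $\tw^{(k)}$. We prove, for an absolute constant $C_1$ and all $k\le T$, that
\begin{gather}
\tfrac12w^*(\beta^k)\le\tw^{(k)}\le w^{(k)}\le2\bar w(\beta^k),\qquad w^{(k)}\le2\tw^{(k)},\label{eq:Ia}\\
\xi_k=\|\Delta_kH_k^{1/2}\|\le C_1\sqrt\Gamma .\label{eq:Ib}
\end{gather}
By \eqref{eq:E3} and Assumption~\ref{as:gap}, \eqref{eq:Ia} implies $\mu_k\le C/C_0$. Thus Lemma~\ref{lem:pca} applies and $\Delta_k$ exists. By \eqref{eq:Ib}, $\sqrt\tau\,\xi_k\le C_1/\sqrt{C_0}$. Let $\eta$ be a small absolute constant. Once $C_1$ is fixed, we choose $C_0$ so large that \eqref{eq:Ia} and \eqref{eq:Ib} imply $\mu_k+\sqrt\tau\,\xi_k\le\eta$.

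For $k=0$, \eqref{eq:Ia} holds because $r_i\le s_i$. Then \eqref{eq:Ib} follows from \eqref{eq:E2}, \eqref{eq:adv} and Lemma~\ref{lem:pca}. Suppose both hold up to some $k<T$.

\smallskip
\noindent\textbf{Control of the weights.}
Put $\omega^{(0)}=w^{(0)}$ and
\[
\omega_i^{(j+1)}=\big(r_i^2+\beta^{j+1}s_i^2+\tau^{-1}z_i^\top\tH_j^{-1}z_i\big)^{-1},\qquad j\le k .
\]
Let $q_j$ be the form in Lemma~\ref{lem:form}, so that $w_i^{(j+1)}=w_i(q_j;v_i)$ with $\rho=\beta^{j+1}$. By \eqref{eq:qapprox},
\begin{equation}\label{eq:womega}
w_i(q_j;v)=(1\pm C\eta)\,\omega_i^{(j+1)}\qquad\text{for all unit }v .
\end{equation}
Step 4 gives $\tH_j\preceq\tH_{j-1}/\beta$, so $\omega^{(j+1)}\le\omega^{(j)}/\beta$ for $j\ge1$. The same is clear for $j=0$. Therefore $w^{(k+1)}\le(1+C\eta)\beta^{j-k-1}w^{(j)}$ for every $j\le k$, with no accumulation of errors. Since $\tw^{(k+1)}=\min_{j\le k+1}\beta^{j-k-1}w^{(j)}$, we obtain
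\begin{equation}\label{eq:growth}
w^{(k+1)}\le(1+C\eta)\tw^{(k+1)},\qquad H_{k+1}\preceq(1+C\eta)H_k/\beta .
\end{equation}
Write $w^*=w^*(\beta^{k+1})$. Lemma~\ref{lem:cap} and \eqref{eq:Ia} give $\tH_k\succeq\frac\beta2H(w^*)$. The leverage bound for $w^*$ then yields
\[
\tau^{-1}z_i^\top\tH_k^{-1}z_i\le\frac2\beta\cdot\frac1{4w_i^*}=\frac2{3w_i^*}.
\]
Thus $\frac35w^*\le\omega^{(k+1)}\le\bar w(\beta^{k+1})$. Together with \eqref{eq:womega} and \eqref{eq:growth}, this proves \eqref{eq:Ia} for $k+1$.

\smallskip
\noindent\textbf{Control of the error.}
By Lemma~\ref{lem:shapes} and \eqref{eq:qapprox}, $q_A/K\le q_k\le Kq_A$ for some $A\in\mathcal A_k$. In particular $H_{k+1}\succeq H_A/K$. Combining \eqref{eq:E1}, \eqref{eq:adv} and Lemma~\ref{lem:bias} with $\omega=\omega^{(k+1)}$,
\[
\|G_{k+1}H_{k+1}^{-1/2}\|\le\Big(\frac2m+C\eta\Big)\|B_kH_{k+1}^{1/2}\|+C\sqrt\Gamma
\le\Big(\frac2m+C\eta\Big)\beta^{-1/2}\xi_k+C\sqrt\Gamma .
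\]
The second inequality uses \eqref{eq:growth} and the bound on $B_k-\Delta_k$ in Lemma~\ref{lem:form}. For $m\ge3$ we have $(2/m)\beta^{-1/2}<0.77$. For small $\eta$, Lemma~\ref{lem:pca} therefore gives
\[
\xi_{k+1}\le0.8\,\xi_k+C_2\sqrt\Gamma,
\]
where $C_2$ does not depend on $C_1$. Taking $C_1\ge5C_2$ closes the induction.

Every $\beta^k$-admissible $w$ satisfies $H(w)\preceq H(w^*(\beta^k))\preceq2H_k$, which gives \eqref{eq:main}. For \eqref{eq:main2}, note that $w/(1+\beta^k\max_iw_is_i^2)$ is $\beta^k$-admissible and that $\dist(u,L^{(k)})\le\|\Delta_ku\|$.
\end{proof}

\subsubsection{Discussion of Assumptions}\label{sec:discuss}

Assumption~\ref{as:gap} plays the role of the spectral dominance condition of \citet{LLMZ25}. The weights $\bar w(1)$ lie between $s_i^{-2}/2$ and $s_i^{-2}$. If they are $1$-admissible, they are $\rho$-admissible for all $\rho$. In the linear case it therefore suffices that
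\[
\lambda_{\min}\Big(\sum_i\frac{z_iz_i^\top}{\|x_i\|^2}\Big)\ge2C_0\Big(\frac nm+\frac1\tau\Big).
\]
In the affine case it suffices that the unweighted leverages be at most $\tau/8$, and that the centered scatter matrix of the signals be at least $2C_0s^2(n/m+1/\tau)I$. For well-spread exact inliers of unit scale and $s=O(1)$, the second condition asks for $\gtrsim nd/m+d/\tau$ inliers. Taking $w$ to be a large multiple of their indicator in \eqref{eq:main2} then gives linear convergence to the affine subspace. By comparison, the affine guarantee of \citet{LLMZ25} is local, and its Haystack example uses a constant inlier fraction, although that example allows anisotropic outliers.

For isotropic signals the theorem takes an explicit form in every codimension $m\ge3$.

\begin{proposition}[Arbitrary angles]\label{prop:iso}
Let $p=0$, let the parameters be as in Theorem~\ref{thm:main}, and let $n_0=\lceil C(d/\tau+\log(T/\delta))\rceil$. Fix the norms of the points and their angles $\theta_1\le\dots\le\theta_n$ with $L_\star$. Let the directions of the $z_i$ be independent and uniform, and let Assumption~\ref{as:noise} hold conditionally on them. If
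\[
\sum_i\cos^2\theta_i\ge C\Big(\frac dm\sum_i\sin^2\theta_i+n_0\Big),
\]
then Assumption~\ref{as:gap} holds with probability at least $1-\delta$. With probability at least $1-2\delta$, the largest principal angle satisfies
\[
\sin^2\angle(L^{(T)},L_\star)\le\frac{C\,\Gamma\,d}{\sum_{i>4n_0}\cot^2\theta_i}+C\beta^T .
\]
\end{proposition}

Conditioning on norms and angles, this covers $x_i\sim N(0,\lambda_iP_{L_\star}+\sigma_i^2I)$ with unknown $\lambda_i$ and $\sigma_i$. It also covers spherical heavy-tailed noise, such as $\alpha$-stable noise, and the isotropic Haystack model. If more than $4n_0$ points are exact, the first term vanishes. Thus a number of exact inliers that does not depend on $n$ drives the squared error down to $C\beta^T$, however many noisy points surround them.

\subsubsection{Extensions and Limitations}

\noindent\textbf{Anisotropic noise:} Suppose the $v_i$, $i\notin\mathcal O$, are only independent and symmetric, with marginals of sub-Gaussian norm at most $K_0/\sqrt m$. Then Theorem~\ref{thm:main} holds for $m\ge CK_0^4$, with constants depending on $K_0$. Indeed, the proof of Lemma~\ref{lem:fluct} uses nothing more. The proof of Lemma~\ref{lem:bias} then gives $\|\bar G(q)H(\omega)^{-1/2}\|\le CK_0^2m^{-1/2}\|BH(\omega)^{1/2}\|$.

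\smallskip
\noindent\textbf{What is not claimed:} Assumption~\ref{as:gap} requires dominance by a constant factor, so it excludes very weak signals. When $d\gg m$, the leverage cap is of order $m/d$ up to a logarithm. We do not claim that this cap, or the dependence on $\kappa$, is optimal.

\subsection{The Exact Price of Unknown Noise Levels}

When the oracle's leverages are small, the constant in Theorem~\ref{thm:main} can be identified.

\begin{theorem}[Expansion of the error]\label{thm:exp}
In the setting of Theorem~\ref{thm:main}, let $\mathcal O=\emptyset$ and let all $r_i>0$. Let $\ell$ be the largest leverage of $w^\circ$, and suppose that
\[
\gamma:=\sqrt{\frac\ell\tau}+\frac{n/m+1/\tau}{\lambda(\Ho)}+\beta^{T/2}\max_i\frac{s_i^2}{r_i^2}\le\frac1{C_0}.
\]
Then, with probability at least $1-2\delta$,
\[
\Big\|\Big(\Delta_T-\frac m{m-2}\,\Delta_\circ\Big)\Ho^{1/2}\Big\|\le C\gamma\sqrt\Gamma .
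\]
\end{theorem}

The oracle here knows the realized distances. Under Gaussian noise, the usual benchmark knows only the variances $\sigma_i^2$. Regression with the weights $\sigma_i^{-2}$ has an error $\Delta$ for which $\Delta\mathcal F^{1/2}$ has independent $N(0,1)$ entries, where $\mathcal F=\sum_i\sigma_i^{-2}z_iz_i^\top$.

\begin{corollary}[Gaussian noise]\label{cor:gauss}
Fix $p=0$, $d\ge1$, $m\ge3$ and $b>0$. Let $x_i=(z_i,\sigma_ig_i)$, where the $g_i\sim N(0,I_m)$ are independent and $z_i,\sigma_i$ are deterministic and may depend on $n$. Suppose that
\[
\max_i\sigma_i^{-2}z_i^\top\mathcal F^{-1}z_i\le n^{-b},\qquad \lambda(\mathcal F)\ge n\log n,\qquad \max_i\|z_i\|/\sigma_i\le e^{\sqrt n}.
\]
Take $T=n$ and $\tau=1/\log^2n$, and suppose Assumption~\ref{as:gap} holds with probability tending to one. Then $\Delta_T\mathcal F^{1/2}$ converges in distribution to a matrix with independent $N(0,\frac m{m-2})$ entries.
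\end{corollary}

The factor is the same for all such signals and variance profiles. We now show that it cannot be improved, even on a small family of examples. Fix $d,m\ge1$ and $a\in(0,1/2]$. Given a linear subspace $L$, draw $n$ independent points
\begin{equation}\label{eq:hard}
x_i=z_i+n^{-1}\sigma_ig_i,\qquad z_i\sim N(0,P_L),\quad g_i\sim N(0,P_{L^\perp}),\quad\sigma_i^2\sim\mathrm{Unif}[a,1],
\end{equation}
with all components independent. Here $\mathcal F$ is asymptotic to $n^3\E\sigma_1^{-2}\,I$. Let $\Theta$ denote the matrix of principal angles. The normalized risk of a sequence of estimators is
\[
R_a(\hat L)=\frac1{md}\lim_{M\to\infty}\liminf_{n\to\infty}\,\sup_L\,\E\min\Big(M,\;n^3\,\E\sigma_1^{-2}\,\|\sin\Theta(\hat L,L)\|_F^2\Big).
\]

\begin{theorem}[Sharp adaptation factor]\label{thm:sharp}
PCA weighted by the true inverse variances has $R_a=1$. Over estimators that see only the points,
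\[
\inf_{\hat L}\ \sup_{0<a\le1/2}R_a(\hat L)=\begin{cases}\dfrac m{m-2},&m\ge3,\\[2mm]\infty,&m\le2.\end{cases}
\]
For $m\ge3$, the infimum is attained by Algorithm 1 with $T=n$ and $\tau=1/\log^2n$. The lower bound holds even if $a$ is known.
\end{theorem}

\section{Additional Proofs}\label{sec:proofs}

We use Bernstein's inequality and $1/4$-nets of spheres in their standard forms \citep{V18}. A $1/4$-net of $S^{j-1}$ needs at most $9^j$ points. For uniform $v\in S^{m-1}$ and a unit vector $u$, the variable $u^\top v$ has variance $1/m$ and sub-Gaussian norm at most $C/\sqrt m$.

\subsection{Proofs of the Lemmas for Theorem~\ref{thm:main}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
The entrywise maximum of two $\rho$-admissible vectors is $\rho$-admissible, because $H$ is monotone. The admissible vectors above $\bar w(1)$ form a nonempty compact set. A maximizer of $\sum_iw_i$ on this set therefore dominates every admissible vector. Leverages are invariant under scaling and $\beta\bar w(\beta\rho)\le\bar w(\rho)$, so $\beta w^*(\beta\rho)$ is $\rho$-admissible.

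Suppose $w_i^*(\rho)<\bar w_i(\rho)$. Raising the $i$th weight does not raise any other leverage. By maximality, the $i$th leverage equals $\tau/4$. Since leverages sum to $d$, there are at most $4d/\tau$ such indices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Write $L=\ker U$, where $U=[U_1,U_2]\in\R^{m\times(d+m)}$ and $U_1JU_1^\top+U_2U_2^\top=I$. Then $\dist(x,L)=\|Ux\|$. The objective is $\operatorname{tr}(USU^\top)$, with
\[
S=\sum_iw_ix_ix_i^\top=\begin{pmatrix}H&G^\top\\G&N\end{pmatrix}.
\]
The first $p$ columns of $U$ are unconstrained. Eliminating them replaces $S$ by the Schur complement $S'$ of its leading $p\times p$ block. At a minimum, the rows of the rest of $U$ span an invariant subspace for the $m$ smallest eigenvalues of $S'$. The last $m\times m$ block of $S'$ is at most $N$, so these eigenvalues are at most $\|N\|$. Hence
\begin{equation}\label{eq:stat}
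US=\Lambda U\diag(J,I_m),\qquad\Lambda=USU^\top,\qquad\|\Lambda\|\le\|N\| .
\end{equation}
For a unit vector $u$, the triangle inequality for the seminorm of $S$ gives
\[
\|H^{1/2}U_1^\top u\|\le\|S^{1/2}U^\top u\|+\|N^{1/2}U_2^\top u\|\le2\|N\|^{1/2}.
\]
So $\|U_1JU_1^\top\|\le4\mu$, and the singular values of $U_2$ lie in $[1/2,1]$. Thus $L$ is the graph of $\Delta=-U_2^{-1}U_1$. The first block of \eqref{eq:stat} reads $\Delta H-G=U_2^{-1}\Lambda U_2\Delta J$. Multiplying on the right by $H^{-1/2}$ bounds $\|\Delta H^{1/2}-GH^{-1/2}\|$ by $2\|N\|\xi/\lambda(H)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
Let $\lambda=\lambda(H)$ and $M_0=(I+\Delta J\Delta^\top)^{-1}$. For $x=(z,e)$ put $g=e-\Delta z$. Solving the least squares problem that defines $\hat x$ gives
\[
\dist(x,L)^2=g^\top M_0g,\qquad\hat x=(\hat z,\Delta\hat z),\qquad\hat z=z+J\Delta^\top M_0g .
\]
We have $\xi^2/\lambda\le1/(\tau\lambda)\le\mu$, so $\|M_0-I\|\le\mu$. The matrix $R=\tH^{-1/2}J\Delta^\top M_0$ satisfies $\|R\|\le\sqrt2\,\xi/\lambda$, and $\tH^{-1/2}\hat z=\tH^{-1/2}z+Rg$. Moreover,
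\[
\Big\|\sum_i\tw_iRg_ig_i^\top R^\top\Big\|\le\frac{2\xi^2}{\lambda^2}\big(2\|N\|+2\xi^2\big)\le4\mu^2 .
\]
By Cauchy--Schwarz, $\hat H=\sum_i\tw_i\hat z_i\hat z_i^\top$ is invertible and $W=\tH^{1/2}\hat H^{-1}\tH^{1/2}=I+O(\mu)$. Since $\hat z\mapsto\hat x$ is injective and linear, $h_i=\hat z_i^\top\hat H^{-1}\hat z_i$. Put $Z=I-R\Delta\tH^{1/2}=I+O(\mu)$. Then
\[
q(z,e)=g^\top M_0g+\tau^{-1}(Z\tH^{-1/2}z+Re)^\top W(Z\tH^{-1/2}z+Re).
\]
Its blocks are
\begin{gather*}
M=M_0+\tau^{-1}R^\top WR,\qquad B=M_0\Delta-\tau^{-1}R^\top WZ\tH^{-1/2},\\
Q=\tau\Delta^\top M_0\Delta+\tH^{-1/2}Z^\top WZ\tH^{-1/2}.
\end{gather*}
The three bounds follow from $\|R\|^2/\tau\le2\mu^2$, $\|R\|/\tau\le\sqrt2\,\mu\xi$ and $H/2\preceq\tH\preceq H$. Finally, $2|e^\top Bz|\le C\sqrt\tau\,\xi\,(\|e\|^2+\tau^{-1}z^\top\tH^{-1}z)$, which gives \eqref{eq:qapprox}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
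Only the cross term of $q$ changes under $v\mapsto-v$. Hence
\[
w_i(q;v)-w_i(q;-v)=4r_i\,(v^\top Bz_i)\,w_i(q;v)\,w_i(q;-v).
\]
By symmetry of $v$ and $\E vv^\top=I/m$,
\[
\E\big[w_i(q;v)r_iv\big]=2r_i^2\,\E\big[w_i(q;v)w_i(q;-v)vv^\top\big]Bz_i=\frac2m\omega_i^2r_i^2(I+E_i)Bz_i,\qquad\|E_i\|\le3\eta .
\]
For unit vectors $u,u'$, Cauchy--Schwarz and $\omega_ir_i^2\le1$ give
\[
\Big|\sum_{i\notin\mathcal O}\omega_i^2r_i^2\,(u^\top E_iBz_i)\,(z_i^\top H(\omega)^{-1/2}u')\Big|\le3\eta\|BH(\omega)^{1/2}\|_F\le3\eta\sqrt m\,\|BH(\omega)^{1/2}\| .
\]
Multiplying by $2/m$ proves the first claim. The second follows from $0\preceq\sum_{i\notin\mathcal O}\omega_i^2r_i^2z_iz_i^\top\preceq H(\omega)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Fix unit vectors $u\in\R^m$ and $u'\in\R^d$. Put $c_i=y_i^\top u'$, so that $\sum_ic_i^2\le1$, and let
\[
Y=\sup_{\|X\|\le\gamma}|u^\top(F(X)-\E F(X))u'| .
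\]
The contraction principle \citep[Theorem 4.12]{LT91} states that $\E\sup_{t\in S}|\sum_i\epsilon_i\psi_i(t_i)|\le2\,\E\sup_{t\in S}|\sum_i\epsilon_it_i|$, for bounded $S\subset\R^n$, independent signs $\epsilon_i$, and $1$-Lipschitz $\psi_i$ vanishing at zero. Symmetrize, condition on the $v_i$, and apply it to $\psi_i(t)=\alpha_i\varphi_i(t/\alpha_i)$ with $\alpha_i=c_iu^\top v_i$, omitting terms with $\alpha_i=0$. Using $\|\cdot\|_*\le\sqrt D\,\|\cdot\|_F$ and $\|\zeta_i\|^2\le2$, we get
\[
\E Y\le4\gamma\,\E\Big\|\sum_i\epsilon_i\alpha_i\zeta_i\zeta_i^\top\Big\|_*\le4\gamma\sqrt D\Big(\sum_i\E\,\alpha_i^2\|\zeta_i\|^4\Big)^{1/2}\le8\gamma\sqrt{D/m}.
\]
Replacing $v_i$ by $v_i'$ changes $Y$ by at most $2\gamma|c_i|(|u^\top v_i|+|u^\top v_i'|)$. So the $i$th difference of the Doob martingale of $Y$ is at most $2\gamma|c_i|(|u^\top v_i|+m^{-1/2})$ in absolute value. Given the past, it is therefore centered and sub-Gaussian with parameter $C\gamma|c_i|/\sqrt m$. Multiplying the conditional moment generating functions gives
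\[
\Pr\big(Y>\E Y+C\gamma\sqrt{t/m}\big)\le e^{-t}.
\]
A union bound over $1/4$-nets for $u$ and $u'$ proves the first claim.

For the second, $\sum_ia_ic_iu^\top v_i$ is sub-Gaussian with parameter $C/\sqrt m$, and the same nets apply. For the third, Bernstein's inequality gives $\sum_ia_i^2\,m(u^\top v_i)^2\le C(\sum_ia_i^2+t)$ with probability at least $1-e^{-t}$. A net for $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shapes}]
Let $H^*=H(w^*(\beta^k))$, and let $\mathcal C$ be the set where $w^*(\beta^k)\ne\bar w(\beta^k)$. Then $|\mathcal C|\le4d/\tau$, and $z_i\ne0$ on $\mathcal C$. Outside $\mathcal C$, the weights $\tw$ are within a factor two of $w^*(\beta^k)$. Hence
\[
H(\tw)\asymp H^*+\Sigma,\qquad\Sigma=\sum_{i\in\mathcal C}\tw_iz_iz_i^\top .
\]
By \citet{BSS12}, any sum $\Sigma$ of positive semidefinite rank-one $d\times d$ matrices has a nonnegative reweighting $\Sigma'$ with at most $4d$ nonzero terms and $\Sigma\preceq\Sigma'\preceq9\Sigma$. Write
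\[
\Sigma'=\sum_{i\in\mathcal I}c_i\frac{z_iz_i^\top}{z_i^\top(H^*)^{-1}z_i},\qquad\mathcal I\subseteq\mathcal C,\quad|\mathcal I|\le4d .
\]
Since $\tw\le2\beta^{-T}\bar w(1)$, we have $\Sigma\preceq2\beta^{-T}H^*$, and so $c_i\le18\beta^{-T}$. The terms with $c_i<1/d$ sum to at most $4H^*$, and we discard them. Round the other $c_i$ to powers of two, and let $A$ be $H^*$ plus the resulting sum. Then $A\asymp H(\tw)$.

There are at most $(e/\tau)^{4d}$ index sets, and at most $C(T+\log d)\le CT$ values for each coefficient. The number of possible matrices $A$ is thus at most $(CT/\tau)^{4d}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:iso}}

Rescaling a point rescales its weights and changes nothing else, so assume $\|x_i\|=1$. Put $c_i=\cos^2\theta_i$. Then $\bar w_i(\rho)=1/(1-c_i+\rho)$. Let $\Phi(\rho)=\sum_ic_i\bar w_i(\rho)$. The function $\Phi$ is nonincreasing, $\rho\Phi(\rho)$ is nondecreasing, and $\Phi(1)\ge\frac12\sum_ic_i\ge n_0$. Let $\rho_*$ be the smallest $\rho\in\{1,\beta,\dots,\beta^T\}$ with $\rho\Phi(\rho)\ge n_0$.

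\smallskip
\noindent\textbf{Grid values $\rho\ge\rho_*$.}
We have $H(\bar w(\rho))=\sum_ic_i\bar w_i(\rho)u_iu_i^\top$ with independent uniform $u_i\in S^{d-1}$. Each coefficient is at most $1/\rho\le\Phi(\rho)/n_0$. By Bernstein's inequality and a net,
\[
H(\bar w(\rho))\succeq\frac{\Phi(\rho)}{2d}I
\]
for all these $\rho$, except with probability $2(T+1)9^de^{-cn_0}\le\delta$. The leverages are then at most $2d/n_0\le\tau/4$, so $\bar w(\rho)$ is $\rho$-admissible.

Since $\bar w_i(\rho)$ increases with $c_i$, Chebyshev's sum inequality gives
\[
\Phi(\rho)\sum_i(1-c_i)\ge m\nu(\rho)\sum_ic_i .
\]
The hypothesis therefore makes $\Phi(\rho)/d$ at least a large multiple of $\nu(\rho)$. It is also at least $n_0/d$, a large multiple of $1/\tau$. With suitable constants, $\lambda(H(\bar w(\rho)))\ge C_0(4\nu(\rho)+1/\tau)$.

\smallskip
\noindent\textbf{Grid values $\rho<\rho_*$.}
If there are any, minimality of $\rho_*$ gives $\rho_*\Phi(\rho_*)\le4n_0/3$. Hence
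\[
n=\sum_i(1-c_i+\rho_*)\bar w_i(\rho_*)=(1+\rho_*)m\nu(\rho_*)+\rho_*\Phi(\rho_*)\le2m\nu(\rho_*)+\frac n2 ,
\]
where we used $n\ge3n_0$. So $\nu(\rho)\le n/m\le4\nu(\rho_*)$. The $\rho$-admissible vector $\bar w(\rho_*)$ thus verifies Assumption~\ref{as:gap} at $\rho$.

\smallskip
\noindent\textbf{The error.}
Theorem~\ref{thm:main} with $w=\bar w(\rho_*)$ gives $\sin^2\angle(L^{(T)},L_\star)\le\|\Delta_T\|^2\le C\Gamma d/\Phi(\rho_*)$. If $\rho_*=\beta^T$, this is at most $C\Gamma\tau\beta^T\le C\beta^T$.

Otherwise, each point with $\sin^2\theta_i\le\rho_*/2$ contributes at least $1/3$ to $\rho_*\Phi(\rho_*)$, so there are at most $4n_0$ such points. Every other point contributes at least $\frac13\cot^2\theta_i$ to $\Phi(\rho_*)$. Thus $\Phi(\rho_*)\ge\frac13\sum_{i>4n_0}\cot^2\theta_i$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Work on the good event from the proof of Theorem~\ref{thm:main}, and let $T/2\le k\le T$. Then $w^\circ/2$ is $\beta^k$-admissible, so \eqref{eq:Ia} gives
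\[
w^\circ/4\le\tw^{(k)}\le w^{(k)}\le2w^\circ .
\]
By \eqref{eq:E3} we get $\mu_k\le C\gamma$. By \eqref{eq:Ib}, $Y_k=\Delta_k\Ho^{1/2}$ satisfies $\|Y_k\|\le C\sqrt\Gamma$.

Put $y_i=\Ho^{-1/2}z_i/r_i$ and $\zeta_i=(y_i/\sqrt\ell,\,v_i)$. Then $V:=\sum_iv_iy_i^\top=\Delta_\circ\Ho^{1/2}$. For $k<T$, we have $q_k(z_i,r_iv_i)/r_i^2=1+\zeta_i^\top X_k\zeta_i$, where
\[
X_k=\begin{pmatrix}\frac\ell\tau\Ho^{1/2}Q_k\Ho^{1/2}&-\sqrt\ell\,\Ho^{1/2}B_k^\top\\[1mm]-\sqrt\ell\,B_k\Ho^{1/2}&M_k-I\end{pmatrix}.
\]
Lemma~\ref{lem:form} and $\Gamma\le1/\tau$ give $\|X_k\|\le C(\ell/\tau+\sqrt{\ell\Gamma}+\mu_k)\le C\gamma$. The numbers $c_i=1+\beta^{k+1}s_i^2/r_i^2$ are deterministic and lie in $[1,1+\gamma]$. We can write
\[
r_i^2w_i(q_k;v_i)=\frac1{c_i+\zeta_i^\top X_k\zeta_i}=1+\Big(\frac1{c_i}-1\Big)+4\varphi_i(\zeta_i^\top X_k\zeta_i),
\]
with the $1$-Lipschitz function $\varphi_i(u)=\frac14\big(1/\max(c_i+u,\frac12)-1/c_i\big)$. This identity holds with any unit vector in place of $v_i$, and its value is $1\pm C\gamma$.

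Apply the second bound of Lemma~\ref{lem:fluct} to the coefficients $(1/c_i-1)/\gamma$ and to $V$, and the first bound to the $\varphi_i$. After a union bound over $k$, outside a further event of probability $\delta$,
\[
\|(G(q_k)-\bar G(q_k))\Ho^{-1/2}-V\|\le C\gamma\sqrt\Gamma,\qquad\|V\|\le C\sqrt\Gamma .
\]
Lemma~\ref{lem:bias} with $\omega=w^\circ$, followed by Lemma~\ref{lem:form}, gives $\bar G(q_k)\Ho^{-1/2}=\frac2mY_k+O(\gamma\sqrt\Gamma)$. Lemma~\ref{lem:pca} and $w^{(k+1)}=(1\pm C\gamma)w^\circ$ give $Y_{k+1}=G(q_k)\Ho^{-1/2}+O(\gamma\sqrt\Gamma)$. Therefore
\[
Y_{k+1}=V+\frac2mY_k+O(\gamma\sqrt\Gamma).
\]
Without the error term, the fixed point of this recursion is $\frac m{m-2}V$. Iterate from $k=\lceil T/2\rceil$. Since $(2/3)^{\lfloor T/2\rfloor}\le2\beta^{T/2}\le2\gamma$, the claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:gauss} and Theorem~\ref{thm:sharp}}

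In this section, constants may depend on $d$ and $m$.

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Conditionally on $r_i=\sigma_i\|g_i\|$, Assumption~\ref{as:noise} holds with $\mathcal O=\emptyset$. Put $f_i=\mathcal F^{-1/2}z_i/\sigma_i$, so that $\sum_if_if_i^\top=I$ and $\|f_i\|^2\le n^{-b}$. Since $\E\|g_i\|^{-2}=1/(m-2)$, the weak law of large numbers for weighted sums gives
\begin{equation}\label{eq:lln}
\mathcal F^{-1/2}\Ho\mathcal F^{-1/2}=\sum_i\frac{f_if_i^\top}{\|g_i\|^2}\longrightarrow\frac I{m-2}\quad\text{in probability.}
\end{equation}
For $m\ge3$ we have $\Pr(\|g_i\|^2\le u)\le Cu^{3/2}$. Hence
\[
\Pr\Big(\max_i\frac{\|f_i\|^2}{\|g_i\|^2}>n^{-b/4}\Big)\le Cn^{3b/8}\sum_i\|f_i\|^3\le Cn^{-b/8},
\]
and $\min_i\|g_i\|^2\ge1/n$ with probability tending to one. So, with probability tending to one, $\ell\le Cn^{-b/4}$, $\lambda(\Ho)\ge cn\log n$, and $\max_is_i^2/r_i^2\le1+ne^{2\sqrt n}$.

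Take $\delta=1/n$. Then $\Gamma=O(\log n)$, $\tau\Gamma\to0$, and $\gamma\sqrt\Gamma\to0$ in probability. Theorem~\ref{thm:exp} and \eqref{eq:lln} give
\[
\Delta_T\mathcal F^{1/2}=\frac m{m-2}\sum_iv_iy_i^\top\Ho^{-1/2}\mathcal F^{1/2}+o_P(1).
\]
Given the $r_i$, the summands are independent, centered and uniformly small. Their total covariance is $m^{-1}I_m\otimes\mathcal F^{1/2}\Ho^{-1}\mathcal F^{1/2}$, which tends to $\frac{m-2}mI$. Lindeberg's theorem gives the limiting variance $(\frac m{m-2})^2\,\frac{m-2}m=\frac m{m-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Upper bounds.} Both estimators are rotation equivariant, so their risks do not depend on $L$. In the model \eqref{eq:hard}, $\mathcal F/(n^3\E\sigma_1^{-2})\to I$ in probability.

For the true weights $n^2/\sigma_i^2$, we have $\|N\|/\lambda(H)=O_P(n^{-2})$. Lemma~\ref{lem:pca} shows that weighted PCA is asymptotically equivalent to weighted regression. Hence it has $R_a=1$.

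For Algorithm 1, condition on the $z_i$ and $\sigma_i$. The displayed hypotheses of Corollary~\ref{cor:gauss} hold with $b=1/2$, with probability tending to one. Also $n^{-1}\sum_i\sin^2\theta_i\to0$ in probability, so Proposition~\ref{prop:iso} with $\delta=1/n$ verifies Assumption~\ref{as:gap}. The corollary gives $R_a=m/(m-2)$ for every $a$.

\smallskip
\noindent\textbf{Reduction to Fisher information.} Let $p_t$ be the density of $N(0,tI_m)$. The vector $\sigma_ig_i$ has density
\[
f=\frac1{1-a}\int_a^1p_t\,dt,\qquad\text{with Fisher information}\quad\mathcal J=\int\frac{\|\nabla f\|^2}f .
\]
For $\Delta\in\R^{m\times d}$, let $L_n(\Delta)$ be the image of $\R^d\times\{0\}$ under the rotation
\[
\exp\Big(n^{-3/2}\begin{pmatrix}0&-\Delta^\top\\\Delta&0\end{pmatrix}\Big).
\]
Multiply the last $m$ coordinates of the data by $n$. An observation drawn from $L_n(\Delta)$ then has the law of $(I+n^{-1/2}W_n)(z,e)$. Here $z\sim N(0,I_d)$ and $e\sim f$ are independent, and $W_n\to\left(\begin{smallmatrix}0&0\\\Delta&0\end{smallmatrix}\right)$.

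The density of $(z,e)$ is smooth and positive with Gaussian tails, and $\|\nabla\log f(e)\|\le\|e\|/a$. The family of its invertible linear images is therefore differentiable in quadratic mean, and our experiments are locally asymptotically normal \citep[Lemma 7.6 and Theorem 7.2]{vdV98}. The score in the direction $\Delta$ is $-\nabla\log f(e)^\top\Delta z$, whose variance is $\|\Delta\|_F^2\,\mathcal J/m$.

The local asymptotic minimax theorem \citep[Theorem 3.11.5]{VW96} now states that any estimators $\hat\Delta$ satisfy
\[
\sup_{S\text{ finite}}\liminf_n\max_{\Delta\in S}\E\min(M,\|\hat\Delta-\Delta\|_F^2)\ge\E\min\Big(M,\frac m{\mathcal J}\chi^2_{md}\Big).
\]
Given $\hat L$, let $\hat\Delta$ be a matrix of least norm with $\hat L=L_n(\hat\Delta)$. If $\Delta\in S$ and $n^3\|\sin\Theta(\hat L,L_n(\Delta))\|_F^2\le M$, then both subspaces are within $O(n^{-3/2})$ of $\R^d\times\{0\}$. In that case this loss equals $\|\hat\Delta-\Delta\|_F^2+o(1)$ uniformly. Letting $M\to\infty$, we obtain
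\begin{equation}\label{eq:lam}
R_a(\hat L)\ge\frac{m\,\E\sigma_1^{-2}}{\mathcal J}=\frac{m\log(1/a)}{(1-a)\,\mathcal J}.
\end{equation}

\smallskip
\noindent\textbf{Computing the information.} The heat equation $\nabla^2p_t=2\partial_tp_t$ gives $(1-a)\nabla^2f=2(p_1-p_a)$. Integrating by parts,
\[
(1-a)\mathcal J=2\int(p_a-p_1)\log f\le2\log f(0)+C .
\]
Here we used $f\le f(0)$, and $f(e)\ge c\exp(-\|e\|^2)$ for $a\le1/2$.

If $m\ge3$, then $f(0)\le Ca^{1-m/2}$, so $(1-a)\mathcal J\le(m-2)\log(1/a)+C$. If $m\le2$, then $f(0)\le C\log(1/a)$, so $(1-a)\mathcal J\le2\log\log(1/a)+C$. As $a\to0$, the lower limit of the right side of \eqref{eq:lam} is at least $m/(m-2)$ in the first case and is infinite in the second.
\end{proof}

\section{Conclusion}

Dynamic smoothing was introduced to make IRLS converge. We have shown that, when it tracks the variance of each fitted value, it also lets IRLS adapt to noise. In codimension at least three and under spectral dominance, the resulting algorithm converges linearly to essentially the accuracy of an oracle, for linear and affine subspaces. The feedback factor $2/m$ explains both the convergence and the exact price $m/(m-2)$ of unknown variances, and no estimator pays less in the worst case.

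Three questions remain. One is whether the leverage cap can be made independent of $d/m$. Another is whether spectral dominance can be relaxed to the threshold at which PCA first detects the signal. The last is to find the optimal dependence on the adversarial directions. This paper is theoretical, and we have not tested the algorithm numerically.

\end{document}
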